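# Minimax Rates for Optimize-and-Estimate Structured Bandits: Joint Control of Regret and Estimator Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In an optimize-and-estimate structured bandit, a policy selects $K$ of $N$ arms per round. It must collect high reward and also report an unbiased estimate of that round's population total. Henderson et al. (2022) posed the objective of regret plus estimator variance, but their theorem bounds only the regret, by roughly $K\sqrt{NT\log|\mathcal F|}$ for a model class $\mathcal F$. We determine the minimax rate for the full objective. Let $\lambda$ be the price of variance and $L$ the logarithm of the class size. With i.i.d. arms, and reward variances bounded below when $\lambda>0$, the excess cost over the best unbiased procedure that knows the reward distributions is
$$\tilde O\Big(K+\min\big\{\sqrt{(N-K)TL},\ (KTL^2/\lambda)^{1/3},\ L/\lambda\big\}\Big).$$
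The policy is exactly unbiased and needs $O(\log T)$ least-squares fits. A lower bound matches all three regimes up to logarithmic factors. For adversarially changing populations, the additive $K$ becomes $KL$, which is also necessary.

## 1 Introduction

A tax agency uses one audit budget for two purposes: recovering unpaid tax and measuring how much is unpaid overall. Henderson et al. (2022) formalized this problem and proposed Adaptive Bin Sampling (ABS), whose population estimate is unbiased. For ABS with one exploratory arm per round, their main theorem states the regret bound
$$O\Big(\log T+K\sqrt{(N-K+1+D)\,T\log(|\mathcal F|T/\delta)}\Big),\tag{1}$$
where $D$ measures the width of the sampling strata. The theorem does not address the variance half of their objective. We strengthen it in four ways.

First, we bound regret and variance together, against the best unbiased procedure for each realized population. The excess grows like $T^{1/2}$, then like $T^{1/3}$, and finally polylogarithmically. The last two bounds do not involve $N$.

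Second, when variance has price zero, our bound becomes a regret bound of $\tilde O(K+\sqrt{(N-K)T\log|\mathcal F|})$. Its leading term is smaller than (1) by a factor $K$. It is smaller than the bound of Qin and Zhang (2026b) by a factor of at least $\sqrt K$. The additive term does not depend on $\mathcal F$, so for large batches the bound is informative even when $T<\log|\mathcal F|$.

Third, we handle populations that depend arbitrarily on the past. Henderson et al. left dependent populations open.

Fourth, we prove matching lower bounds for both population models.

## 2 Background

**Related Work.** The table lists regret bounds for finite classes, omitting logarithms other than $L\approx\log|\mathcal F|$.

| Work | Regret | Guarantee for regret plus variance |
|---|---|---|
| Sen et al. (2021) | $K\sqrt{(N-K+1)TL}$ | none |
| Henderson et al. (2022) | $K\sqrt{(N-K+1+D)TL}$ | none |
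| Qin and Zhang (2026b) | $\sqrt{KNTL}$ | none |
| Theorem 1 | $K+\sqrt{(N-K)TL}$ | minimax up to logarithms |

Sen et al. and Qin and Zhang allow dependent rewards within a round, and Qin and Zhang also allow general combinatorial constraints. That independence can save a factor $\sqrt K$ is familiar from non-contextual semi-bandits (Combes et al. 2015; Degenne and Perchet 2016). Remark 1 covers dependent rewards.

The closest work on the joint objective is by Chugg et al. (2022). They replace the variance by an entropy or KL penalty and bound the variance of the resulting designs. Trade-offs between regret and inference are studied by Erraqabi et al. (2017), Simchi-Levi and Wang (2023), Xie, Cao, and Xu (2026), and Ma, Cai, and Wei (2026). Those papers estimate fixed parameters from a whole trajectory, whereas we estimate a new population every round. Fast rates from curvature are known for regularized bandits (Fontaine, Berthet, and Perchet 2019) and for adaptive Neyman allocation (Neopane, Ramdas, and Singh 2024).

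Several of our tools are borrowed:

- the variance bound of Godambe and Joshi (1965) and the difference estimator of Cassel, Särndal, and Wretman (1976);
- a log barrier on inclusion probabilities, followed by dependent rounding, as in Qin and Zhang (2026b);
- the epoch induction of Simchi-Levi and Xu (2020), developed further by Qin and Zhang (2026a);
- exponential weights (Cesa-Bianchi and Lugosi 2006) and the change of measure of Auer et al. (2002).

The main new steps are a comparison of the barrier's cost with the curvature of the variance (Lemma 3), a concentration argument for i.i.d. arms (Lemma 5), and the three-regime lower bound.

**Problem Formulation.** Fix $1\le K<N$ and let $M=\min\{K,N-K\}$. In round $t$ the policy sees a population $X_t=(x_t^1,\dots,x_t^N)$. It selects a set $S_t$ of exactly $K$ arms and observes their rewards. Given $X_t$ and the past, the rewards $r_a\in[0,1]$ are independent, and the law of $r_a$ depends only on $x_t^a$.

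Each context has a known survey weight $w(x)\in(0,1]$. Define
$$f^*(x)=\mathbb E[r\mid x],\qquad g^*(x)=\mathbb E[r^2\mid x],\qquad v(x)=w(x)^2\big(g^*(x)-f^*(x)^2\big).$$
A subscript $a$ means evaluation at $x_t^a$.

The policy reports an estimate $\hat Y_t$ of $Y_t=\sum_a w_ar_a$. Dividing by $\sum_aw_a$ gives the population mean. We call the policy *unbiased* if, for every fixed reward vector in $[0,1]^N$, the mean of $\hat Y_t$ over the round's sampling equals $Y_t$.

Variance has a price $\lambda\in[0,(K/N)^2]$. With unit weights, adding the variance of the estimated mean to the regret, as Henderson et al. do, corresponds to $\lambda=N^{-2}$.

**Assumption 1 (Realizability).** $f^*\in\mathcal F$ and $g^*\in\mathcal G$, for known finite classes of $[0,1]$-valued functions.

**Assumption 2 (Variance floor).** $v(x)\ge v_0$ for a known $v_0\in(0,1]$.

The variances may thus be unknown and heteroskedastic. When $\lambda=0$ we assume only $f^*\in\mathcal F$, set $|\mathcal G|=1$, drop every term involving variances, and read division by $\lambda$ as $+\infty$. Constants $C$ depend only on $v_0$ and are absolute when $\lambda=0$.

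## 3 Methods

**Inclusion Probabilities.** Given fits $\hat f$ and $\hat g$, let $\hat v$ be $w^2(\hat g-\hat f^2)$ clipped to $[v_0,1]$. On $P=\{q\in(0,1]^N:\sum_aq_a=K\}$, define
$$\hat J(q)=\sum_a\Big(-\hat f_aq_a+\frac{\lambda\hat v_a}{q_a}\Big).$$
For $\eta\ge0$ with $\eta+\lambda>0$, we use the minimizer $p$ of $\hat J(q)-\eta\sum_a\log q_a$. The Lagrangian separates across arms, so $p_a=\pi(x^a,\nu)$, where
$$\pi(x,\nu)=\min\Bigg\{1,\ \frac{\eta+\sqrt{\eta^2+4\lambda\hat v(x)(\nu-\hat f(x))}}{2(\nu-\hat f(x))}\Bigg\}\tag{2}$$
for $\nu>\hat f(x)$, and $\pi(x,\nu)=1$ otherwise. This function is continuous and nonincreasing in $\nu$. The threshold $\nu=\nu(X)$ is the unique solution of $\sum_a\pi(x^a,\nu)=K$.

At $\lambda=0$, (2) is a capped form of inverse gap weighting. At $\eta=0$, it is Neyman's allocation with the reward gap acting as the sampling cost.

**Sampling and Estimation.** We draw $S$ by dependent rounding (Gandhi et al. 2006). In time $O(N)$, it produces indicators $I_a=\mathbf 1\{a\in S\}$ with $\sum_aI_a=K$, $\mathbb EI_a=p_a$, and
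$$\Pr(I_a=i\text{ for all }a\in A)\le\prod_{a\in A}\Pr(I_a=i)\qquad(A\subseteq[N],\ i\in\{0,1\}).\tag{3}$$
We report
$$\hat Y=\sum_aw_a\hat f_a+\sum_{a\in S}\frac{w_a(r_a-\hat f_a)}{p_a}.\tag{4}$$
Since $\mathbb EI_a=p_a>0$, this estimate is unbiased even if both assumptions fail.

**Tuning.** Let
$$\Psi(n,L)=\min\Big\{\sqrt{(N-K)nL},\ (KnL^2/\lambda)^{1/3},\ L/\lambda\Big\}.$$
According to whether the first, second or third term is smallest, set $\eta(n,L)$ to $\sqrt{L/((N-K)n)}$, $(\lambda L/(Kn))^{1/3}$, or $0$.

> **Algorithm 1: Variance-Penalized Gap Sampling (VGS)**
>
> Set $\ell=\log(12T/\delta)$ and $L=\ell+\log(|\mathcal F||\mathcal G|)$. Start from any $\hat f\in\mathcal F$ and $\hat g\in\mathcal G$.
>
> For epochs $\tau=1,2,\dots$ of length $n_\tau=2^{\tau-1}$:
> 1. In each round, compute $p$ from (2) with $\eta=\eta(n_\tau,L)$, draw $S$, and report (4).
> 2. At the end of the epoch, refit $\hat f\in\mathcal F$ to its observed rewards and $\hat g\in\mathcal G$ to their squares, both by least squares.

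## 4 Evaluation Protocol

Condition on $X_t$ and the past, and let $p$ be the policy's inclusion probabilities. The **regret** and **variance** of round $t$ are
$$R_t=\max_{|S|=K}\sum_{a\in S}f_a^*-\sum_ap_af_a^*,\qquad V_t=\mathbb E(\hat Y_t-Y_t)^2.$$
Let $\mathrm{OPT}_t$ be the infimum of $R_t+\lambda V_t$ over all sampling designs and all unbiased estimators, including those that know the reward distributions. The **excess** is
$$\mathcal E(T)=\sum_{t\le T}e_t,\qquad e_t=R_t+\lambda V_t-\mathrm{OPT}_t\ge0.$$

At $\lambda=0$ we have $\mathrm{OPT}_t=0$, so the excess is the ordinary regret. For $\lambda>0$ the benchmark itself generally gives up reward in every round, and the excess measures distance from the reward–variance frontier. On the same populations, no unbiased policy with equal or smaller total variance can have regret lower by more than $\mathcal E(T)$. This comparison includes every configuration of ABS.

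## 5 Results

**Regret and variance can be controlled together.** Write
$$\Psi^+=\min\Big\{\sqrt{(N-K)TL},\ (KTL^2/\lambda)^{1/3},\ L\log(2T)/\lambda\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, VGS satisfies the following with probability at least $1-\delta$.*

*(a) If all contexts $x_t^a$ are i.i.d., then*
$$\mathcal E(T)\le C\log(2T)\,\big(\Psi^++M\log(12T/\delta)\big).$$

*(b) If the populations $X_t$ are i.i.d., with any dependence among the contexts of one population, then*
$$\mathcal E(T)\le C\big(\Psi^++ML\log(2+T/L)\big).$$

Part (a) uses the population model of Henderson et al. Part (b) holds in that model too, so the extra logarithm in (a) never makes the guarantee worse than earlier ones. Indeed, for $\lambda=0$ and $T\ge L$, the bound in (b) is $O(\sqrt{K(N-K)TL})$. For $T<L$, the earlier bounds in the table exceed the trivial bound $KT$.

**The same three regimes hold under arbitrary drift.** Replace least squares by the following rule. Give each $f\in\mathcal F$ the weight
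$$\rho_t(f)\propto\exp\Big(-\sum_{s<t}\sum_{a\in S_s}(f(x_s^a)-r_s^a)^2\Big),$$
and let $\hat f_t(x)$ be a median of $f(x)$ under $\rho_t$. Define $\hat g_t$ likewise from the squared rewards. Use $\eta=\eta(T,L_0)$ throughout, where $L_0=\log(2|\mathcal F||\mathcal G|/\delta)$.

**Theorem 2.** *Under Assumptions 1 and 2, for populations chosen by an adaptive adversary, this variant satisfies*
$$\mathcal E(T)\le C\big(\Psi(T,L_0)+ML_0\big)$$
*with probability at least $1-\delta$.*

For fixed $\lambda>0$, this bound stays bounded as $T$ grows.

**Every term is necessary.**

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $2\le K\le N/128$ and $0\le\lambda\le(K/(128N))^2$, and let $d,T\ge1$ be integers. Consider Bernoulli rewards, unit weights and $v_0=3/16$.*

*(a) There are a class $\mathcal F=\mathcal G$ of size at most $(64N/K)^d$ and an i.i.d. context law such that every unbiased policy has, for some $f^*\in\mathcal F$,*
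$$\mathbb E\,\mathcal E(T)\ge c\min\{KT,\ K+\Psi(T,d)\}.$$

*(b) If the context law may change between rounds, the same holds with $Kd+\Psi(T,d)$ in place of $K+\Psi(T,d)$.*

Consider classes of size at most $F$, where $F\ge64N/K$. Take $d=\lfloor\log F/\log(64N/K)\rfloor$ in Theorem 3 and $\delta=1/(2T)$ in the upper bounds. Our policies always have $e_t\le CM$ (Appendix A). In the range of Theorem 3, the minimax expected excess is therefore
$$\tilde\Theta\big(\min\{KT,\ K+\Psi(T,\log F)\}\big)\quad\text{for i.i.d. arms},$$
$$\tilde\Theta\big(\min\{KT,\ K\log F+\Psi(T,\log F)\}\big)\quad\text{under arbitrary drift}.$$
The notation hides only powers of $\log(2T)$ and $\log(N/K)$. The cube-root term is the smallest of the three when $K^2L/(N^3\lambda^2)\lesssim T\lesssim L/(K\lambda^2)$.

## 6 Discussion

The three regimes have a common explanation. An oracle that values accurate estimates already samples low-reward arms, and a learner can use those samples at no excess cost. At short horizons they are too few to matter. At intermediate horizons, only a shrinking set of arms near the threshold needs additional exploration. Eventually none is needed, and VGS sets $\eta=0$.

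Some questions remain. The bounds match only up to logarithms, only in the range of Theorem 3, and only for constant $v_0$. The policy of Theorem 2 enumerates the model classes. We have not treated delayed rewards or run experiments.

## Appendix A: Sampling

This appendix concerns one round, conditional on its population and the past.

### A.1 Variance of the Estimate

**Lemma 1.** *Every unbiased procedure has $p\in P$ and $V\ge\sum_av_a(1/p_a-1)$. The estimator (4) with dependent rounding has*
$$V\le\sum_a\big(v_a+2(f^*_a-\hat f_a)^2\big)(1/p_a-1).$$

*Proof.* The first claim is the Godambe–Joshi bound, whose proof we recall. If $p_a=0$, the mean of $\hat Y$ cannot depend on $r_a$, which contradicts unbiasedness. Assume $V<\infty$, and put $\xi_a=w_a(r_a-f_a^*)$ and $U=\sum_a\xi_a(I_a/p_a-1)$. Then $\mathbb EU^2=\sum_av_a(1/p_a-1)$ and $\mathbb E[YU]=0$.

On $\{I_a=0\}$ the estimate does not use $r_a$. Hence $\mathbb E[\hat Y\xi_aI_a]=\mathbb E[\hat Y\xi_a]=\mathbb E[Y\xi_a]=v_a$. It follows that $\mathbb E[(\hat Y-Y)U]=\mathbb EU^2$, and Cauchy–Schwarz gives $V\ge\mathbb EU^2$.

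For (4), we have $\hat Y-Y=U+\sum_az_a(I_a-p_a)$ with $z_a=w_a(f_a^*-\hat f_a)/p_a$, and the two terms are orthogonal. For $a\ne a'$, let $\sigma_{aa'}=-\mathrm{Cov}(I_a,I_{a'})$, which is nonnegative by (3). The sample size is fixed, so $\sum_{a'\ne a}\sigma_{aa'}=p_a(1-p_a)$. Therefore
$$\mathrm{Var}\Big(\sum_az_aI_a\Big)=\frac12\sum_{a\ne a'}\sigma_{aa'}(z_a-z_{a'})^2\le2\sum_az_a^2p_a(1-p_a).\qquad\square$$

Let $J$ be $\hat J$ with $(f^*,v)$ in place of $(\hat f,\hat v)$, and let $J^*=\inf_PJ$. The two bounds of Lemma 1 coincide when $\hat f=f^*$, so
$$\mathrm{OPT}=\max_{|S|=K}\sum_{a\in S}f_a^*-\lambda\sum_av_a+J^*.$$
Every unbiased policy therefore has $e_t\ge J(p)-J^*$, while ours has
$$e_t\le J(p)-J^*+2\lambda\sum_a(f_a^*-\hat f_a)^2(1/p_a-1).\tag{5}$$

### A.2 Properties of the Design

Let $B=2/v_0$ and $Q=\{q\in P:\lambda\le Bq_a^2\text{ for all }a\}$. When $\lambda=0$, take $Q=P$ and $B=0$.

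**Lemma 2 (Minimum probability).** *Every design given by (2) lies in $Q$.*

*Proof.* Let $\lambda>0$. The condition is clear when $p_a\ge K/N$. Otherwise $p_a<1$, so stationarity gives $\nu-\hat f_a=\lambda\hat v_a/p_a^2+\eta/p_a$. Some arm $a'$ has $p_{a'}\ge K/N$, and for this arm
$$\nu-\hat f_{a'}\le\lambda\hat v_{a'}/p_{a'}^2+\eta/p_{a'}\le1+\eta/p_a.$$
Subtracting gives $\lambda v_0/p_a^2\le2$. $\square$

For $\lambda>0$, the minimizer of $J$ is given by (2) with the true moments and $\eta=0$. Hence $J^*=\inf_QJ$. For $q,q'\in Q$ we also have
$$\frac{\lambda}{q_aq'_a}\le B,\qquad\|q-q'\|_1\le2M,\qquad\lambda\sum_a(1/q_a-1)\le B\sum_aq_a(1-q_a)\le BM.\tag{6}$$
So $J$ and every fitted objective vary by at most $CM$ on $Q$. By (5), $e_t\le CM$.

Define
$$\gamma=\frac1{\eta+\lambda},\qquad b=2\min\Big\{\eta(N-K),\ \frac{\eta^2K}{\lambda v_0}\Big\},\qquad\Phi(q)=\hat J(q)-\hat J(p)+b.$$
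Substituting each of the three values of $\eta(n,L)$ gives
$$nb+\gamma L\le C\,\Psi(n,L).\tag{7}$$

**Lemma 3 (Error transfer).** *We have $\Phi\ge0$ on $P$. Let $(f',v')$ be any $[0,1]$-valued pair, with objective $J'$. Put*
$$\Delta=f^*-f',\qquad\Gamma=v-v',\qquad Z=\sum_ap_a(\Delta_a^2+\Gamma_a^2),\qquad\kappa=b+\min\{M,\gamma Z\}.$$
*Then every $q\in Q$ satisfies*
$$|(J-J')(q)-(J-J')(p)|\le\tfrac18\Phi(q)+C\kappa,\tag{8}$$
$$\lambda\sum_a\Delta_a^2(1/q_a-1)\le C\kappa.\tag{9}$$

*Proof.* Write
$$\chi=\sum_a\frac{(q_a-p_a)^2}{p_a},\qquad A=\sum_a\frac{(q_a-p_a)^2}{p_a^2q_a},\qquad s=\sum_a\Big(1-\frac{q_a}{p_a}\Big)_+.$$
First-order optimality of $p$ gives $\sum_a(-\hat f_a-\lambda\hat v_a/p_a^2-\eta/p_a)(q_a-p_a)\ge0$. Combine this with the identity
$$\frac1{q_a}-\frac1{p_a}=-\frac{q_a-p_a}{p_a^2}+\frac{(q_a-p_a)^2}{p_a^2q_a}$$
and the bound $(q_a-p_a)^2\le|q_a-p_a|$. We obtain
$$\hat J(q)-\hat J(p)\ge\eta\sum_a\frac{q_a-p_a}{p_a}+\lambda v_0A\ge\eta\chi-2\eta s+\lambda v_0A.$$

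We bound $s$ in two ways. Since $p_a\le1$, we have $s\le\sum_a(1-q_a)=N-K$. By Cauchy–Schwarz, $s\le\sqrt{KA}$. Together with the AM–GM inequality, these give $2\eta s\le b+\lambda v_0A/2$. Hence
$$\Phi(q)\ge\eta\chi+\lambda v_0A/2\ge0.$$
As $A\ge\chi$, it follows that $\chi\le C\gamma\Phi(q)$ and $\lambda A\le C\Phi(q)$.

By (6), the left sides of (8) and (9) are at most $CM$. If $\eta>1$, then $b\ge2M$ and we are done. Otherwise $\gamma\ge1/2$. By Cauchy–Schwarz and (6), the left side of (8) is then at most
$$\Big|\sum_a\Delta_a(q_a-p_a)\Big|+\lambda\Big|\sum_a\Gamma_a\frac{q_a-p_a}{p_aq_a}\Big|\le\sqrt{Z\chi}+\sqrt{BZ\cdot\lambda A}\le\tfrac18\Phi(q)+C\gamma Z.$$
The left side of (9) is at most $BZ\le2B\gamma Z$. Combining these estimates with the bound $CM$ proves both claims. $\square$

## Appendix B: Regret and Excess

### B.1 Regression

For $f\in\mathcal F$, let
$$Z_f(X)=\sum_ap_a(f_a-f_a^*)^2,\qquad\Lambda_t(f)=\sum_{a\in S_t}\big[(f_a-r_a)^2-(f_a^*-r_a)^2\big].$$
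Given $S_t$, independence and Hoeffding's lemma yield
$$\mathbb Ee^{-\Lambda_t(f)}\le\prod_a(1-\alpha_aI_a),\qquad\alpha_a=1-e^{-(f_a-f_a^*)^2/2}\ge(f_a-f_a^*)^2/3.$$
Write each factor as $(1-\alpha_a)+\alpha_a(1-I_a)$, expand the product, and apply (3) with $i=0$. The mean of the product is at most $\prod_a(1-\alpha_ap_a)$, so
$$\mathbb E\big[e^{-\Lambda_t(f)}\mid X_t,\text{past}\big]\le e^{-Z_f(X_t)/3}\le1-\tfrac14\min\{1,Z_f(X_t)\}.\tag{10}$$

Everything in this subsection applies equally to $\mathcal G$ and the squared rewards. If $v'$ is the clipped variance built from $(f',g')$, then $|v-v'|\le|g^*-g'|+2|f^*-f'|$. The quantity $Z$ of Lemma 3 therefore satisfies
$$Z\le9Z_{f'}+2Z_{g'}.\tag{11}$$

For the next two lemmas, fix an epoch of length $n$ and condition on the earlier epochs. The map $X\mapsto p$ is then fixed. Let $f'$ be the least-squares fit to this epoch. The symbols $\mathbb E_X$ and $\Pr_X$ refer to a fresh population, with $f'$ held fixed.

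**Lemma 4.** *If the populations are i.i.d., then with probability at least $1-2e^{-\ell}$,*
$$n\,\mathbb E_X\min\{1,Z_{f'}\}\le4L\qquad\text{and}\qquad\sum_tZ_{f'}(X_t)\le3L,$$
*where the sum runs over the epoch.*

*Proof.* For each fixed $f$, (10) shows that
$$\exp\Big(\frac n4\mathbb E_X\min\{1,Z_f\}-\sum_t\Lambda_t(f)\Big)\quad\text{and}\quad\exp\Big(\sum_t\big[Z_f(X_t)/3-\Lambda_t(f)\big]\Big)$$
have mean at most one. Apply Markov's inequality and a union bound over $f$. Then use $|\mathcal F|e^{-L}\le e^{-\ell}$ and $\sum_t\Lambda_t(f')\le0$. $\square$

The truncation at $1$ in Lemma 4 costs an additive $ML$ in the excess. The next lemma reduces this to $M\ell$ for i.i.d. arms. It uses the fact that the inclusion probabilities interact only through the scalar $\nu(X)$.

**Lemma 5.** *Suppose all contexts are i.i.d. With probability at least $1-(n+3)e^{-\ell}$, the conclusions of Lemma 4 hold and*
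$$n\,\mathbb E_X\min\{M,\gamma Z_{f'}\}\le C\big(\gamma L\log(2n)+M\ell\big).$$

*Proof.* Let $k_0=\lceil\ell\rceil$. For each integer $k$ with $k_0\le k<n/8$, choose a quantile $u_k$ such that
$$\Pr(\nu(X)<u_k)\le8k/n\le\Pr(\nu(X)\le u_k).$$
Define
$$U_{k,f}(X)=\sum_a\pi(x^a,u_k)(f_a-f_a^*)^2,\qquad\mu_{k,f}=\mathbb E_XU_{k,f}.$$
By monotonicity of $\pi$, we have $U_{k,f}\le Z_f$ when $\nu(X)\le u_k$, and $U_{k,f}\ge Z_f$ when $\nu(X)\ge u_k$.

Any sum $U$ of independent $[0,1]$ variables with total mean $\mu$ satisfies $\mathbb Ee^{-U}\le e^{-\mu/2}$ and $\mathbb Ee^{U}\le e^{2\mu}$. The first inequality yields two events.

1. For every such $k$, at least $k$ rounds of the epoch have $\nu(X_t)\le u_k$. This fails with probability at most $\sum_{k\ge k_0}e^{-3k}\le e^{-\ell}$.
2. For every such $k$, every $f$, and every set $\mathcal T$ of $k$ rounds,
$$k\mu_{k,f}/2\le\sum_{t\in\mathcal T}U_{k,f}(X_t)+L+k\log n.$$
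There are at most $n^k$ sets of size $k$, so this fails with probability at most $n|\mathcal F|e^{-L}\le ne^{-\ell}$.

Assume these events and that of Lemma 4. Choose $\mathcal T$ among the rounds supplied by the first event. Then $\sum_{t\in\mathcal T}U_{k,f'}(X_t)\le3L$, so $\mu_{k,f'}\le8L/k+2\log n$.

On a fresh population, $U_{k,f'}$ exceeds $2\mu_{k,f'}+\log n$ with probability at most $1/n$. Also $\nu(X)<u_k$ with probability at most $8k/n$. With $Z^+=(Z_{f'}-5\log n)_+$, we conclude that
$$\Pr\nolimits_X(Z^+>16L/k)\le9k/n\qquad\text{for all integers }k\ge k_0.$$
For $k\ge n/8$ this inequality is trivial.

For $0<z\le16L/k_0$, taking $k=\lceil16L/z\rceil$ gives $\Pr_X(Z^+>z)\le\min\{1,288L/(nz)\}$. Integrating over $z$,
$$\mathbb E_X\min\{Z^+,16L/k_0\}\le CL\log(2n)/n.$$
Lemma 4 gives the same bound for $\mathbb E_X\min\{Z_{f'},5\log n\}$. Finally, the event $Z^+>16L/k_0$ contributes at most $9Mk_0/n$ to $\mathbb E_X\min\{M,\gamma Z_{f'}\}$. Adding the three contributions proves the lemma. $\square$

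### B.2 Proof of Theorem 1

Index $p,\hat J,\Phi,b,\gamma$ by the epoch. Let $\bar\tau$ be the epoch containing round $T$. Then $n_{\bar\tau}\le T$ and $\sum_{\tau<\bar\tau}n_\tau\le T$.

Let $\kappa_\tau$ be $\mathbb E_X\kappa$ from Lemma 3, with design $p_\tau$ and with $(f',v')$ equal to the fit used in epoch $\tau+1$. For a measurable map $q$ from populations to $Q$, define
$$\mathrm{Reg}(q)=\mathbb E_X[J(q)-J^*],\qquad\bar\Phi_\tau(q)=\mathbb E_X\Phi_\tau(q),\qquad c_\tau=\sup_q\big[\bar\Phi_\tau(q)-2\,\mathrm{Reg}(q)\big].$$
Since $\Phi_\tau\ge0$ and $\inf_q\mathrm{Reg}(q)=0$, we have $c_\tau\ge0$. By (6), $c_\tau\le b_\tau+CM$.

**Induction across epochs.** Apply (8) to both $q$ and $p_{\tau+1}$, with $J'=\hat J_{\tau+1}$. Subtracting and taking $\mathbb E_X$ gives
$$\begin{aligned}\mathrm{Reg}(p_{\tau+1})-\mathrm{Reg}(q)+\bar\Phi_{\tau+1}(q)-b_{\tau+1}&\le\tfrac18\big(\bar\Phi_\tau(q)+\bar\Phi_\tau(p_{\tau+1})\big)+C\kappa_\tau\\&\le\tfrac14\big(\mathrm{Reg}(q)+\mathrm{Reg}(p_{\tau+1})+c_\tau\big)+C\kappa_\tau.\end{aligned}$$
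Rearrange, use $\mathrm{Reg}(q)\ge0$, and take the supremum over $q$:
$$\tfrac34\mathrm{Reg}(p_{\tau+1})+c_{\tau+1}\le\tfrac14c_\tau+b_{\tau+1}+C\kappa_\tau.$$
Multiply by $n_{\tau+1}=2n_\tau$ and sum over $\tau<\bar\tau$. The left side absorbs every $c_\tau$ except $c_1\le b_1+CM$. By (9) with $q=p_{\tau+1}$, the last term of (5) has mean at most $C\kappa_\tau$ in epoch $\tau+1$. Thus
$$\sum_{t\le T}\mathbb E[e_t\mid\text{past}]\le C\Big(M+\sum_{\tau\le\bar\tau}n_\tau b_\tau+\sum_{\tau<\bar\tau}n_\tau\kappa_\tau\Big).\tag{12}$$

We have $0\le e_t\le CM$, and $e^y\le1+2y$ on $[0,1]$. The exponential supermartingale bound therefore gives
$$\mathcal E(T)\le2\sum_t\mathbb E[e_t\mid\text{past}]+CM\ell$$
except with probability $e^{-\ell}$.

**Summing the epochs.** Apply Lemma 5 in case (a), or Lemma 4 in case (b), to both classes and every $\tau<\bar\tau$. The total failure probability is at most $(8T+1)e^{-\ell}\le\delta$.

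In case (a), (7) and (11) give
$$n_\tau\kappa_\tau\le C\big(\Psi(n_\tau,L)\log(2T)+M\ell\big).$$
In case (b), note that $\min\{M,\gamma Z\}$ is at most both $M$ and $(M+\gamma)\min\{1,Z\}$. This gives
$$n_\tau\kappa_\tau\le C\big(\Psi(n_\tau,L)+M\min\{n_\tau,L\}\big).$$
In both cases $n_\tau b_\tau\le C\Psi(n_\tau,L)$.

The epoch lengths double, so
$$\bar\tau\le C\log(2T),\qquad\sum_\tau\Psi(n_\tau,L)\le C\Psi^+,\qquad\sum_\tau\min\{n_\tau,L\}\le CL\log(2+T/L).$$
Substituting into (12) completes the proof. $\square$

**Remark 1 (Dependent rewards).** Let $\lambda=0$ and let the rounds be i.i.d. Allow arbitrary dependence among the rewards of a round, with $\mathbb E[r_a\mid X]=f_a^*$. Hoeffding's lemma for the whole batch, followed by Cauchy–Schwarz, gives (10) with $\Lambda_t/K$ and $Z_f/K$ in place of $\Lambda_t$ and $Z_f$. Since $Z_f\le K$, Lemma 4 becomes $n\,\mathbb E_XZ_{f'}\le4KL$. With the tuning $\eta(n_\tau,KL)$, (12) and the trivial bound $MT$ yield regret $O(\sqrt{K(N-K)TL})$. So VGS improves (1) by a factor $\sqrt K$ even without independence.

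**Remark 2 (The constant in (1)).** We compare with (1) as stated, although its constant must depend on the number of strata. Take $K=1$, singleton strata (so $D=0$), $\mathcal F=\{f^*\}$ and $T=N^3$. Let each arm independently have reward $1$ with probability $1/N$, and $0$ otherwise, as revealed by its context.

With probability at least $1/e$, a round has exactly one rewarding arm. ABS, whose scale parameter satisfies $\gamma_\tau\le N^2$, misses it with probability $N(N-1)/(N^2+\gamma_\tau)\ge1/4$. Its regret is thus of order $N^3$, whereas (1) is $O(N^2\sqrt{\log N})$. Our proofs do not use (1).

### B.3 Proof of Theorem 2

Apply Lemma 3 with $(f',v')=(\hat f_t,\hat v_t)$. By (8), every $q\in Q$ satisfies
$$J(p)-J(q)\le b-\tfrac78\Phi(q)+C\kappa\le C\kappa.$$
Together with (5), (9) and (11), this gives
$$e_t\le Cb+C(M+\gamma)\big(\min\{1,Z_{\hat f_t}\}+\min\{1,Z_{\hat g_t}\}\big).\tag{13}$$

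Define
$$u_t=\sum_f\rho_t(f)\min\{1,Z_f(X_t)\},\qquad\Pi_t=\frac1{|\mathcal F|}\sum_f\exp\Big(-\sum_{s\le t}\Lambda_s(f)\Big).$$
By (10), $\Pi_t\exp(\sum_{s\le t}u_s/4)$ is a supermartingale starting at $1$. The term $f=f^*$ shows that $\Pi_T\ge1/|\mathcal F|$. Hence $\sum_tu_t\le4L_0$ with probability at least $1-\delta/2$.

We claim that $\min\{1,Z_{\hat f_t}\}\le4u_t$. This is clear if $u_t>1/4$. Otherwise the set $\mathcal F_t=\{f:Z_f(X_t)\le1\}$ has $\rho_t$-mass at least $3/4$. By the definition of a median, for each arm $a$ the functions with $|f_a-f_a^*|\ge|\hat f_{t,a}-f_a^*|$ have mass at least $1/2$. The two sets overlap in mass at least $1/4$, so
$$(\hat f_{t,a}-f_a^*)^2\le4\sum_{f\in\mathcal F_t}\rho_t(f)(f_a-f_a^*)^2.$$
Multiplying by $p_a$ and summing over $a$ proves the claim.

The same argument applies to $\mathcal G$. Summing (13) gives $\mathcal E(T)\le C(Tb+\gamma L_0+ML_0)$, and (7) completes the proof. $\square$

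## Appendix C: Lower Bound

Put $\beta=K/64$ and $m_0=2^{13}$. Choose an integer $m$ and a number $\epsilon>0$ with
$$m_0\le m\le64N/K,\qquad\lambda m^2\le\epsilon\le1/4.\tag{14}$$
Each context $(i,j)\in[d]\times[m]$ has probability $\beta/(Nd)$, and we call $i$ its *group*. A filler context has the remaining probability.

Draw $\theta$ uniformly from $[m]^d$. The *good* contexts $(i,\theta_i)$ have mean reward $1/2+\epsilon$. The other contexts $(i,j)$ have mean $1/2$, and the filler has mean $1/4$. This defines a class of size $m^d$. A population contains $\beta$ good arms on average.

**Lemma 6.** *Every unbiased policy satisfies $\mathbb Ee_t\ge\epsilon K/256$ whenever $t-1\le dm/(2^{11}\epsilon^2K)$. The expectation includes $\theta$.*

*Proof.* **Missing good arms is costly.** Let $h$ equal $1$ on good contexts, $\sqrt{\lambda/\epsilon}$ on the other contexts $(i,j)$, and $\sqrt\lambda$ on the filler. By (14) and the bound on $\lambda$, we have $\mathbb E\sum_ah_a\le3\beta$. Let $E_0$ be the event $\sum_ah_a\le K$. Given that a particular arm is good, Markov's inequality shows that $E_0$ fails with probability at most $3\beta/(K-1)\le1/8$.

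We claim that on $E_0$,
$$e_t\ge\frac\epsilon2\sum_{a\text{ good}}(1-p_a).$$
For $\lambda=0$, there are at most $K$ good arms, so each missed good arm can replace a selected arm that is not good. This proves the claim.

For $\lambda>0$, let $q$ minimize $J$, with threshold $\nu^*$. At $\nu=1/2+\epsilon/2$, formula (2) with the true moments and $\eta=0$ is at most $h$. So $\nu^*\le1/2+\epsilon/2$ on $E_0$. Since $p$ and $q$ both sum to $K$,
$$J(p)-J(q)=\sum_a[\phi_a(p_a)-\phi_a(q_a)],\qquad\phi_a(y)=(\nu^*-f_a^*)y+\lambda v_a/y.$$
Each $q_a$ minimizes $\phi_a$ on $(0,1]$, so every summand is nonnegative. For a good arm, $\phi_a'\le-\epsilon/2$ and $q_a=1$. This proves the claim in this case too. Taking expectations,
$$\mathbb Ee_t\ge\frac\epsilon2\Big(\frac78\beta-\mathbb E\sum_{a\text{ good}}p_a\Big).\tag{15}$$

**Few good arms are found.** Let $s_{ij}$ be the expected number of arms with context $(i,j)$ selected in round $t$, given the policy's history before that round. As a function of the history, $s_{ij}$ does not depend on $\theta$. Moreover, $s_{ij}\le\beta/d$ and $\sum_{i,j}s_{ij}\le K$.

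Call group $i$ *light* if it was selected at most $16K(t-1)/d$ times before round $t$ and $\sum_js_{ij}\le16K/d$. At most $d/8$ groups are not light. They contribute at most $\beta/8$ to $\sum_is_{i\theta_i}$.

Now fix $i$ and the other coordinates of $\theta$. Run the first $t-1$ rounds, but stop before revealing any batch that would take the count of group $i$ above $16K(t-1)/d$. The variable $s_{ij}\mathbf 1\{i\text{ light}\}$ is a function of this stopped history. Let $\mathbb P_j$ be the law of the stopped history when $\theta_i=j$. Let $\mathbb P_0$ be its law when group $i$ has no good context.

We have $\mathrm{kl}(1/2,1/2+\epsilon)\le4\epsilon^2$, so the chain rule gives
$$\sum_{j=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le64\epsilon^2K(t-1)/d.$$
By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_j\mathbb E_j\big[s_{ij}\mathbf 1\{i\text{ light}\}\big]\le\frac{16K}{dm}+\frac\beta d\sqrt{\frac{32\epsilon^2K(t-1)}{dm}}\le\frac{\beta}{4d}.$$
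Summing over $i$ and adding the groups that are not light gives $\mathbb E\sum_{a\text{ good}}p_a\le3\beta/8$. Then (15) yields $\mathbb Ee_t\ge\epsilon\beta/4$. $\square$

**Proof of Theorem 3.** Since $e_t\ge0$, Lemma 6 gives
$$\mathbb E\,\mathcal E(T)\ge c\min\{\epsilon KT,\ dm/\epsilon\}.$$
Let $W=\min\{KT,\Psi(T,d)\}$, and choose
$$\epsilon=\max\Big\{\frac W{4KT},\ \lambda m_0^2\Big\},\qquad m=\Big\lfloor\min\Big\{\frac{64N}K,\ \sqrt{\epsilon/\lambda}\Big\}\Big\rfloor.$$
The hypotheses give $m_0\le64N/K$ and $\lambda m_0^2\le1/4$, so (14) holds. Clearly $\epsilon KT\ge W/4$.

If $\epsilon=\lambda m_0^2$, then $m=m_0$ and $dm/\epsilon=d/(\lambda m_0)\ge W/m_0$. Otherwise $\epsilon=W/(4KT)$. Using $W^2\le NTd$ and $W^3\le KTd^2/\lambda$, we get
$$\frac{dm}\epsilon\ge\frac12\min\Big\{\frac{NTd}W,\ d\sqrt{\frac{KT}{\lambda W}}\Big\}\ge\frac W2.$$
In both cases the expected excess is at least $cW$.

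The alternative choice $\epsilon=1/4$, $m=m_0$ gives $\mathbb Ee_1\ge K/1024$. Taking the harder of the two instances proves (a).

For (b), again take $\epsilon=1/4$ and $m=m_0$. In each of the first $\min\{d,T\}$ rounds, use an independent copy of the one-group construction on fresh contexts. The class has size at most $m_0^d$. The past carries no information about the current copy, so Lemma 6 with $t=1$ applies to each of these rounds. The expected excess is at least $K\min\{d,T\}/1024$. Taking the harder of this instance and the one from (a) proves (b). $\square$
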